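# Propagation over Non-Ground Trails with Boundedly Many Variables per Literal: A Treedepth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order propagation and conflict detection are extended from ground trails to trails of universally quantified literals, the setting of hyperresolution. Fix a bound on the number of variables per literal, in both clauses and trails. For every recursively enumerable class of non-tautological clauses, we prove a dichotomy. If the cores of the clauses have bounded treedepth, then conflicts and propagations, including those obtained by factoring, can be computed in polynomial time. Otherwise conflict detection is W[1]-hard. The optimal degree of the polynomial is a tower whose height is linear in the treedepth. The algorithm rests on a tight theorem about unification: the most general common instance of any finite set of variable-disjoint terms, each with at most $v$ variables, is already that of at most $2^v$ of them. For a fixed clause and variable bound, we also reduce conflict detection over non-ground trails to the ground case.

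## 1 Introduction

A model-building prover repeatedly asks whether its trail falsifies a clause, and which literals the trail forces. In propositional logic, the two-watched literal scheme answers both questions [12]. Briefs, Bromberger, Gehl, Leutgeb, Schwarz and Weidenbach [4] lift the scheme to first-order clauses over a *ground* trail and show that both questions become NP-complete. They close by proposing to let the partner literals contain variables, as in hyperresolution [17], with unification in place of matching. Richer forms of non-ground trails occur in model evolution [3] and NRCL [1]. We determine for which clauses such an extension can run in polynomial time.

For ground trails and function-free clauses of bounded arity, conflict detection is the homomorphism problem. It is polynomial if the cores of the clauses have bounded treewidth [6]. Grohe [10] proved W[1]-hardness for all other recursively enumerable classes. Chen and Müller [5] showed that, within the tractable classes, bounded treedepth gives parameterized logarithmic space. These algorithms use the fact that a clause variable can only take values that occur on the trail.

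That fact fails for non-ground trails. For example, the clause

$$\neg P(x)\lor\neg Q(x)\lor R(x)$$

propagates $R(f(b,a))$ from the trail $P(f(u,a)),\ Q(f(b,u))$. The value of $x$ is assembled from several trail literals. In this way a clause with a single variable can have exponentially many relevant instances, and conflict detection for such clauses is NP-hard (Lemma 7). We therefore fix a bound on the number of distinct variables in each literal. Term depth, term size, clause length and the total number of variables remain unrestricted. Under this bound we prove the following.

- **Treedepth replaces treewidth** (Theorem 3). Unless FPT = W[1], a recursively enumerable class of non-tautological clauses admits polynomial-time conflict and propagation detection exactly if its cores have bounded treedepth. Even path-shaped clauses are NP-hard.
- **Unification has small bases** (Theorem 9). Among variable-disjoint unifiable terms with at most $v$ variables each, some $2^v$ or fewer determine the most general common instance. The bound is attained for every $v$.
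- **The degree is a tower** (Lemma 11, Theorem 14). For treedepth $d$ and at least two variables per literal, the optimal degree of the running time is a tower of twos of height $\Theta(d)$. The lower bound is unconditional.
- **A fixed clause needs only a ground trail** (Theorem 15, Corollary 16). Ground conflict detectors, including that of [4], can be reused. Also, all hyperresolution steps of a fixed clause with $k\ge2$ literals, against $n$ literals, can be listed in time $n^{k/2}$ plus their number, up to a factor polynomial in the literal size.

Several tools come from earlier work. The lattice of terms is due to Plotkin [15] and Reynolds [16]. Lemma 8 is a version of the iterated farthest-cut argument that Baswana, Choudhary and Roy [2] developed for fault-tolerant reachability. The new step in Theorem 9 handles terms that contribute only equalities between subterms, which a cut does not detect. Our treatment of cores follows [6, 10]. The tower construction is in the spirit of the lower bounds for pairing functions in [8].

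Section 2 fixes notation. Section 3 states the dichotomy, proves hardness and the basis theorem, and gives the algorithm as a rule system. Section 4 studies the dependence on the trail length, and Section 5 concludes.

## 2 Preliminaries

We work in first-order logic without equality. The signature is part of the input. Clauses are finite sets of literals, and $\operatorname{comp}(L)$ is the complement of $L$. A *tautology* is a clause containing a literal and its complement. We write $\dim t=|\operatorname{vars}(t)|$. A literal is *$r$-bounded* if it has at most $r$ distinct variables. A clause or a sequence of literals is $r$-bounded if all its literals are.

Most general unifiers (mgus) are idempotent and introduce no new variables. Computed terms are stored with shared subterms, so unification, matching and testing equality up to renaming take polynomial time [14]. The *size* $\|t\|$ is the sum of $1+\text{arity}$ over the distinct non-variable subterms of $t$.

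**Lemma 1 (Origin of Subterms).** *Let $\theta$ be an mgu of a set $E$ of equations. Every non-variable subterm of a term $x\theta$ equals $s\theta$ for a non-variable subterm $s$ of $E$.*

*Proof.* Suppose the subterm $g$ of $x\theta$ is a counterexample. Let $\varphi$ replace all occurrences of $g$ by one fresh variable, and put $y\theta'=\varphi(y\theta)$. By induction, $s\theta'=\varphi(s\theta)$ for each subterm $s$ of $E$. Thus $\theta'$ unifies $E$. But $x\theta'$ has fewer occurrences of function symbols than $x\theta$, so it is not an instance of $x\theta$. ∎

Let $T$ be a finite non-empty set of terms with a common instance. Its *meet* $\bigwedge T$ is obtained by renaming the terms apart and applying their mgu. The instances of the meet are exactly the common instances of $T$. Meets are compared up to renaming. Lemma 1 gives

$$\Big\|\bigwedge T\Big\|\le\sum_{t\in T}\|t\|. \tag{1}$$

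A clause $C$ *subsumes* $D$ if $C\eta\subseteq D$ for some $\eta$. Two clauses are *equivalent* if they subsume each other. A clause is a *core* if it subsumes none of its proper subclauses. Every clause has an equivalent subclause that is a core, also called its condensation. Equivalent clauses have the same core up to renaming [15].

An *elimination forest* of a graph is a rooted forest on its vertices in which adjacent vertices lie on a common root-to-leaf path. Its *depth* is the largest number of vertices on such a path. The *treedepth* $\operatorname{td}$ of the graph is the least possible depth. Treedepth is monotone under subgraphs and is the maximum over the components. For a non-empty connected graph, $\operatorname{td}(G)=1+\min_a\operatorname{td}(G-a)$. The treedepth of a clause is that of the graph on its variables in which two variables are adjacent if they occur in a common literal.

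Deciding whether a graph has a $k$-clique is NP-complete, and W[1]-complete with parameter $k$ [7]. See [9] for parameterized reductions.

## 3 Propagation & Conflict Detection over Non-Ground Trails

We first define the problem and prove the hardness half of the dichotomy. Section 3.2 proves the basis theorem. Section 3.3 uses it to bound the runs of a calculus.

### 3.1 Problem Statement

Let $M$ be a finite sequence of literals. A literal is *true* if it is an instance of a member of $M$, *false* if its complement is true, and *undefined* otherwise. We call $M$ a *trail* if no literal is both true and false.

**Definition 2.** A clause $C$ is a *conflict* for a trail $M$ if, for some $\sigma$, all literals of $C\sigma$ are false. It *propagates* an undefined literal $H$ if, for some $\sigma$, we have $H\in C\sigma$ and all other literals of $C\sigma$ are false.

For ground trails these are the notions of [4]. Factoring is included, since $\sigma$ may map several literals to $H$. A tautology is never a conflict and never propagates.

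The *detection problem* takes $C$ and $M$. If $C$ is a conflict, this must be reported. Otherwise the output is a set $F$ of propagated literals such that every propagated literal is an instance of a member of $F$. Clause sets are handled one clause at a time.

Equivalent clauses have the same correct outputs. Indeed, let $C\eta\subseteq D$. If all literals of $D\sigma$ are false or equal to $H$, the same holds for $C\eta\sigma$. If $C$ is not a conflict, then $H$ occurs in $C\eta\sigma$.

**Theorem 3 (Dichotomy).** *Fix $r\ge2$ and a recursively enumerable class $\mathcal C$ of non-tautological $r$-bounded clauses. Consider inputs consisting of a clause $C\in\mathcal C$ and an $r$-bounded trail.*

1. *If the cores of the clauses in $\mathcal C$ have bounded treedepth, the detection problem is solvable in polynomial time.*
2. *Otherwise, deciding whether $C$ is a conflict is W[1]-hard, parameterized by the size of $C$.*

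For $r\le1$ every clause has treedepth at most one, so the first case applies.

#### Problem Complexity

The first lemma lets us constrain each literal of a core separately, even when predicates repeat and the clause contains function symbols.

**Lemma 4 (Tagging).** *Let $C$ be a non-tautological core. For each $L\in C$, let $T_L$ be a finite set of maps from $\operatorname{vars}(L)$ to terms. Take a fresh unary symbol $g_x$ for each variable $x$ of $C$, and let $M$ list the literals*

$$\operatorname{comp}\big(L\{x\mapsto g_x(x\tau)\mid x\in\operatorname{vars}(L)\}\big),\qquad L\in C,\ \tau\in T_L.$$

*Then $M$ is a trail. Moreover, $C$ is a conflict if and only if there is an assignment $x\mapsto t_x$ whose restriction to each $\operatorname{vars}(L)$ is an instance of a member of $T_L$.*

*Proof.* Let $\epsilon$ replace each outermost subterm of the form $g_x(t)$ by $x$. It maps every instance of a trail literal built from $L$ to $\operatorname{comp}(L)$. A literal that is both true and false would thus yield complementary literals in $C$. So $M$ is a trail.

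Given the terms $t_x$, the substitution $x\mapsto g_x(t_x)$ falsifies $C$.

Conversely, let all literals of $C\sigma$ be false, and put $x\eta=\epsilon(x\sigma)$. Then $L\eta=\epsilon(L\sigma)\in C$ for all $L\in C$. As $C$ is a core, $\eta$ permutes its literals. Hence some power $\eta^q$ with $q\ge1$ fixes each of them.

Put $\sigma'=\eta^{q-1}\sigma$. Each $L\sigma'$ is false and satisfies $\epsilon(L\sigma')=L$. Its complement is therefore an instance of a trail literal built from $L$ itself. So each $x\sigma'$ has the form $g_x(t_x)$, and these terms $t_x$ are as required. ∎

A *chain of length $p$* in a clause is a sequence $x_0,L_1,x_1,\dots,L_p,x_p$ of distinct variables and distinct literals with $x_{i-1},x_i\in\operatorname{vars}(L_i)$.

**Lemma 5 (Chains).** *An $r$-bounded clause $C$ with $\operatorname{td}(C)>r(2p+1)$ has a chain of length $p$.*

*Proof.* Let $J$ be the bipartite graph joining each literal to its variables. For an induced subgraph $J'$, let $G(J')$ be the graph on its variables in which two are adjacent if they have a common neighbor in $J'$. We show $\operatorname{td}(G(J'))\le r\cdot\operatorname{td}(J')$ by induction on $|J'|$.

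It suffices to treat connected $J'$. Choose a vertex $a$ whose deletion lowers $\operatorname{td}(J')$. If $a$ is a variable, delete it from $G(J')$. If it is a literal, delete its at most $r$ variables. What remains is a subgraph of $G(J'-a)$, which proves the claim.

Hence $\operatorname{td}(J)\ge2p+2$. A depth-first search forest is an elimination forest, so $J$ has a path with $2p+2$ vertices. This path contains the chain. ∎

**Lemma 6 (Hardness).** *Theorem 3.2 holds. Moreover, conflict detection over 2-bounded trails is NP-hard for the clauses $\neg P_1(x_0,x_1)\lor\dots\lor\neg P_p(x_{p-1},x_p)$.*

*Proof.* Two variables suffice to pass two stacks along a chain. Given a loop-free graph and a number $k$, regard the vertices as unary function symbols. Define three sets of pairs of terms:

$$\begin{aligned}
\text{Push}:&\quad \big(c(u,w),\ c(a(u),w)\big) &&\text{for each vertex }a,\\
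\text{Carry}:&\quad \big(c(a(b(u)),w),\ c(a(u),b(w))\big) &&\text{for all adjacent }a,b,\\
\text{Turn}:&\quad \big(c(a(u),w),\ c(w,u)\big) &&\text{for each vertex }a.
\end{aligned}$$

Let $\Pi_1,\dots,\Pi_p$ consist of $k$ copies of Push, followed by rounds $j=k,\dots,1$. Round $j$ consists of $j-1$ copies of Carry and one Turn. Thus $p=k+k(k+1)/2$. A *computation* is a sequence $t_0,\dots,t_p$ in which each $(t_{i-1},t_i)$ is an instance of a pair in $\Pi_i$.

The Push steps choose $k$ vertices. Round $j$ starts from a term $c(a_1(\cdots a_j(s)\cdots),s')$, where $a_1,\dots,a_j$ are the chosen vertices not yet discarded. Its Carry steps are possible exactly if $a_1$ is adjacent to all of $a_2,\dots,a_j$. The Turn then discards $a_1$ and gives $c(a_j(\cdots a_2(s')\cdots),s)$. So a computation exists if and only if the graph has a $k$-clique.

Enumerate $\mathcal C$ until a clause $C$ appears whose core has a chain $x_0,L_1,\dots,L_p,x_p$. By Lemma 5 this happens, after a time depending only on $k$. Apply Lemma 4 to the core with the following sets:

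- $T_{L_i}$ contains, for each $(s,s')\in\Pi_i$, the map that sends $x_{i-1}$ to $s$, sends $x_i$ to $s'$, and sends the other variables of $L_i$ to distinct fresh variables.
- For a literal $L$ outside the chain, $T_L$ contains only the identity.

A trail literal built from $L_i$ has at most $2+(r-2)$ variables, so the trail is $r$-bounded. The core, and hence $C$, is a conflict exactly if a computation exists. This is a parameterized reduction from Clique. For the path clauses in the statement it runs in polynomial time. ∎

Without a variable bound on the trail, very few classes remain tractable. A *component* of a clause is a maximal set of literals connected through shared variables.

**Lemma 7 (Unrestricted Trails).** *Let $\mathcal C$ be as in Theorem 3, but allow arbitrary trails. Conflict detection is polynomial if the components of the cores have boundedly many literals, and W[1]-hard otherwise. It is NP-hard for clauses with one variable.*

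*Proof.* In the first case the cores have bounded treedepth, so they can be computed by Lemma 13 below. For each component, try all choices of one trail literal per clause literal and test simultaneous unifiability.

In the second case, given a graph and $k\ge3$, find a core with a component containing distinct literals $L_{ij}$ for $1\le i<j\le k$. Regard the vertices as constants and let $t=c(u_1,\dots,u_k)$. For all adjacent $a,b$, let $T_{L_{ij}}$ contain the map sending every variable of $L_{ij}$ to $t\{u_i\mapsto a,u_j\mapsto b\}$. For any other literal, take the map sending every variable to $t$.

In Lemma 4, connectedness forces all $t_x$ in the component to be equal. Such a common value exists exactly if there is a $k$-clique. For the clauses $\bigvee_{i<j}\neg P_{ij}(x)$ the reduction is polynomial. ∎

### 3.2 A Basis Theorem for Unification

The tractable case needs a bound on the number of different meets of a set of terms. Counting eliminated variables does not give one. The terms $g(u),g(g(u)),\dots$ become ever more specific while keeping one variable. Meets can also gain variables: $f(f(u_1,u_2),u_3)$ and $f(u_1,f(u_2,u_3))$ have three each, and their meet has four.

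We start with a statement about graphs. Consider a finite directed acyclic graph with a root $\rho$ and a set $Y$ of sinks, called *terminals*. For a set $S$ of non-terminals, its *boundary* is

$$\partial S=(\{\rho\}\cup\operatorname{succ}(S))\setminus S.$$

A *region* is a set of non-terminals that contains $\rho$ and whose members are all reachable from $\rho$ within the set.

**Lemma 8 (Small Boundaries, after [2]).** *For $v\ge0$, at most $2^v$ terminals lie on the boundary of some region $A$ with $|\partial A|\le v+1$.*

*Proof.* We may assume out-degree at most two. To achieve this, replace the outgoing edges of a node by a binary tree, and add the new nodes to each region containing that node. Boundaries do not change.

The function $|\partial S|=|\{\rho\}\cup S\cup\operatorname{succ}(S)|-|S|$ is a coverage function minus a modular function, so it is submodular. Call $S$ *closed* if every strictly larger set of non-terminals has a strictly larger boundary. Every $S$ has a closed superset whose boundary is no larger: take a maximal superset among those of minimum boundary. If $S$ is closed and $S'\not\subseteq S$, then

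$$|\partial(S'\cap S)|\le|\partial S'|+|\partial S|-|\partial(S'\cup S)|<|\partial S'|. \tag{2}$$

Let $A_0$ be such a closed superset of $\emptyset$. Let $A_{j+1}$ be such a closed superset of $A_j\cup(\partial A_j\setminus Y)$. Each boundary node either stays or is replaced by at most two successors. Hence $|\partial A_j|\le2^j$.

Let $A$ be a region with $|\partial A|\le v+1$ and a terminal $y\in\partial A$. Suppose $A\not\subseteq A_v$. For each $j<v$, follow a path within $A$ from $\rho$ to a node outside $A_j$. The first such node lies in $A_{j+1}$, so $A\cap A_{j+1}\not\subseteq A_j$. By (2),

$$|\partial(A\cap A_0)|<|\partial(A\cap A_1)|<\dots<|\partial(A\cap A_v)|<|\partial A|.$$

The first boundary is non-empty, because a path from $\rho$ to $y$ meets it. Thus $|\partial A|\ge v+2$, a contradiction. So $A\subseteq A_v$, and $y\in\partial A_v$. ∎

**Theorem 9 (Basis Theorem).** *Let $T$ be a finite non-empty set of terms with a common instance, each with at most $v$ variables. There is a non-empty $B\subseteq T$ with $\bigwedge B=\bigwedge T$ and*

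$$|B|+\dim\bigwedge T\le2^v.$$

*For every $v$ there is a set $T$ that requires $|B|=2^v$.*

*Proof.* Rename the terms apart. Let $B$ be a minimal non-empty subset with $\bigwedge B=\bigwedge T$. For non-empty $S\subseteq B$ put

$$\Phi(S)=|S|+\dim\bigwedge S.$$

Choose $S$ maximizing $\Phi$, and of least cardinality among the maximizers. It suffices to show $\Phi(S)\le2^v$. If $|S|=1$, then $\Phi(S)\le1+v\le2^v$.

Assume $|S|\ge2$. Let $\theta$ be the mgu of $S$ and let $G$ be the resulting meet. For $t\in S$ define

$$A(t)=\{s\theta\mid s\text{ is a non-variable subterm of }t\}.$$

By Lemma 1, these sets cover the non-variable subterms of $G$.

*Claim: each $A(t)$ has a member that lies in no $A(t')$ with $t'\in S\setminus\{t\}$.*

Let $G'=\bigwedge(S\setminus\{t\})$ and write $G=G'\delta$. The term $G'$ is strictly more general than $G$, since otherwise $t$ could be dropped from $B$. In particular, $G$ is not a variable. The choice of $S$ gives $\Phi(S\setminus\{t\})<\Phi(S)$, which means

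$$\dim G'\le\dim G. \tag{3}$$

Suppose the claim fails for $t$. Then the sets $A(t')$ with $t'\ne t$ cover the non-variable subterms of $G$. Since $G'$ is an instance of each such $t'$, every non-variable subterm of $G$ has the form $s\delta$ for a non-variable subterm $s$ of $G'$.

Each variable of $G$ is an argument of such a subterm $s\delta$. It is therefore the image under $\delta$ of an argument of $s$, and that argument must be a variable. So $\delta$ maps a subset of $\operatorname{vars}(G')$ onto $\operatorname{vars}(G)$. By (3), $\delta$ is a bijection from $\operatorname{vars}(G')$ to $\operatorname{vars}(G)$. Then $G'$ is a renaming of $G$, a contradiction. This proves the claim.

Now take the graph of the distinct subterms of $G$, with root $G$ and edges from each term to its arguments. For each $t\in S$, attach a new sink $y_t$ to a member of $A(t)$ given by the claim. The terminals are these sinks and the variables of $G$. There are $\Phi(S)$ of them.

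Each $A(t)$ is a region. Its boundary contains $y_t$, and otherwise only terms $u\theta$ with $u\in\operatorname{vars}(t)$. So $|\partial A(t)|\le v+1$. Every variable of $G$ also lies on one of these boundaries, because its parent belongs to some $A(t)$. Lemma 8 gives $\Phi(S)\le2^v$.

For tightness, take one term for each $\alpha\in\{0,1\}^v$. It has a binary symbol $f$ at all proper prefixes of $\alpha$, the constant $a$ at position $\alpha$, and distinct variables at the $v$ positions branching off this path. The meet is the complete binary tree with all leaves $a$. Omitting any term frees the corresponding leaf. ∎

The theorem applies directly to the extension proposed in [4]. Let $C$ have $q$ variables in total and let $M$ be $r$-bounded. Consider instances built by repeatedly unifying literals of $C$ with each other or with fresh copies of complemented trail literals. Their substitutions, read as tuples, are meets of tuples with at most $q+r$ variables. Up to renaming there are thus at most

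$$(1+|C||M|+|C|^2)^{2^{q+r}}$$

such instances. The exponent does not depend on the length of $C$.

### 3.3 A Calculus for Bounded Treedepth

Fix a clause $C$ with an elimination forest of depth $d$. To handle propagation and factoring together, add a variable $h$ that stands for the propagated literal. Formally, $P$ and $\neg P$ are read as function symbols into a separate sort of literals, and $h$ has this sort. Unification never mixes the two sorts. Make $h$ the common root of the forest.

For a node $x$, let $V_x$ be the tuple of variables on the path from $h$ to $x$. A *pattern at $x$* is an instance of $V_x$, regarded as a single term and taken up to renaming. Attach each literal to its deepest variable, and attach ground literals to $h$. All variables of a literal attached to $x$ occur in $V_x$. The *inputs* of $x$ are its attached literals and its children, listed in any order as $I_{x,1},\dots,I_{x,k_x}$.

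#### The Calculus State

A state is a pair $(M;O)$, where $M$ is a trail and $O$ is a set of *items* $(x;j;\pi)$. Here $0\le j\le k_x$ and $\pi$ is a pattern at $x$. An item with $j<k_x$ *watches* the input $I_{x,j+1}$. An item with $j=k_x$ is *complete*. A start state contains exactly the items $(x;0;V_x)$.

Each input of $x$ has a *value*, which is a set of patterns at $x$.

- The value of a literal $L$ contains $V_x\{h\mapsto L\}$. It also contains $V_x\operatorname{mgu}(L,\operatorname{comp}(K))$ for each $K\in M$, renamed apart, for which the unifier exists.
- The value of a child $y$ consists of the patterns of the complete items at $y$, with their last entry removed.

#### The Calculus Rules

There is one internal rule.

**Advance** $\quad(M;O)\ \Rightarrow\ (M;\ O\cup\{(x;j+1;\pi\wedge\pi')\})$

provided (i) $(x;j;\pi)\in O$ and $j<k_x$, (ii) $\pi'$ is in the value of $I_{x,j+1}$, (iii) the meet $\pi\wedge\pi'$ exists, and (iv) the new item is not yet in $O$.

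A state is *saturated* if Advance does not apply. A *result* is the single entry of the pattern of a complete item at $h$.

**Example 10.** Take the clause and trail from the introduction, with the inputs of $x$ in the order written. Advance produces the patterns

$$(h,x),\quad(h,f(u,a)),\quad(h,f(b,a)),\quad(R(f(b,a)),f(b,a)).$$

One more step at the root gives the result $R(f(b,a))$. The item with pattern $(\neg Q(f(u,a)),f(u,a))$ is also produced. It keeps watching $R(x)$, because no trail literal falsifies an instance of that literal.

#### Properties

**Lemma 11 (Polynomial Termination).** *Fix $r$ and $d$. From a start state with an $r$-bounded trail, a saturated state is reached in polynomial time. For fixed $r$, the degree is at most a tower of twos of height $O(d+1)$.*

*Proof.* Let $T_x$ consist of $V_x$ and all patterns in the values of the inputs of $x$. The pattern of any item at $x$ is the meet of a non-empty subset of $T_x$.

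Choose $n_0\ge2$ bounding the input size, as well as the number and sizes of the tuples $V_x$ and of the patterns in the values of literals. By Lemma 1, $n_0$ can be taken polynomial in the input size, with a degree independent of $r$ and $d$. Put

$$e_0=d+1+r,\qquad e_{i+1}=2^{e_i},\qquad n_{i+1}=n_i^{\,e_{i+1}+2}.$$

We claim that if $x$ has height at most $i$, then $T_x$ has at most $n_i$ members, each of dimension at most $e_i$ and size at most $n_i$. This holds for leaves, which have height zero.

Suppose it holds at $x$. By Theorem 9, each item pattern at $x$ is the meet of at most $e_{i+1}$ members of $T_x$ and has dimension at most $e_{i+1}$. So there are at most $n_i^{e_{i+1}}$ such patterns. By (1), each has size at most $e_{i+1}n_i\le n_{i+1}$. Removing an entry increases neither dimension nor size. A node has at most $n_0$ children, and $n_0n_i^{e_{i+1}}+n_0\le n_{i+1}$. This proves the claim for height $i+1$.

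The root has height at most $d$, and there are $O(n_0)$ pairs $(x,j)$. Thus every reachable state has $O(n_{d+1})$ items, each of size at most $n_{d+1}$. Each step adds an item and can be found in time polynomial in $n_{d+1}$. ∎

**Lemma 12 (Soundness and Completeness).** *In a saturated state reached from a start state, the following hold.*

1. *$C$ is a conflict if and only if some result is a variable.*
2. *If $C$ is not a conflict, the undefined results form a correct output $F$.*

*Proof.* Say that $\sigma$ *settles* $L$ if $L\sigma$ is false or $L\sigma=h\sigma$. If $L$ is attached to $x$, then $\sigma$ settles $L$ exactly if $V_x\sigma$ is an instance of a pattern in the value of $L$. This is the defining property of the mgu.

By induction on $j$, a tuple is an instance of the pattern of some item $(x;j;\pi)$ exactly if it is an instance of a member of each of the first $j$ input values of $x$.

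Now use induction on height. The instances of complete patterns at $x$ are exactly those assignments to $V_x$ that extend to the descendants of $x$ so as to settle all literals attached at or below $x$. In the induction step, removing the last entry quantifies a child variable existentially. Extensions for different children can be combined, because their subtrees are disjoint.

At the root, the instances of the results are therefore exactly the terms $h\sigma$ for which $\sigma$ settles all of $C$. Such an $h\sigma$ can be a variable exactly if all literals of $C\sigma$ can be made false. This proves 1.

Suppose $C$ is not a conflict. Then $h\sigma\in C\sigma$ whenever $\sigma$ settles all of $C$, so every undefined result is propagated. Conversely, a propagated literal is an instance of some result. That result is undefined, since truth and falsity pass to instances. ∎

It remains to find the core. We use a depth-bounded form of the game in [6].

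**Lemma 13 (Computing Cores).** *For fixed $d$, a core of $C$ can be computed in polynomial time, provided it has treedepth at most $d$.*

*Proof.* We first decide whether $C$ subsumes a given clause $D$. Consider partial maps $\alpha$ from $\operatorname{vars}(C)$ to subterms of $D$. Call $\alpha$ *0-good* if $L\alpha\in D$ for each $L\in C$ whose variables are all assigned. Call it *$(j+1)$-good* if it is 0-good and, for each unassigned variable, has a $j$-good extension to that variable. Recursion decides in polynomial time whether the empty map is $d$-good.

If $C\sigma\subseteq D$, the restrictions of $\sigma$ show that it is. Conversely, suppose it is. Descend an elimination forest of depth at most $d$ of a core $C_0\subseteq C$. Give each variable at depth $i$ a value such that the assignment on its root path is $(d-i)$-good. The variables of each literal of $C_0$ lie on one such path. Thus $C_0$, and hence $C$, subsumes $D$.

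Now delete a literal $L$ as long as the current clause subsumes itself without $L$. All intermediate clauses are equivalent to $C$, so the test remains correct. The final clause is a core. ∎

*Proof of Theorem 3.* Part 2 is Lemma 6. For part 1, let $d$ bound the treedepth of the cores, and compute the core by Lemma 13. Find an elimination forest of depth at most $d$ by trying every root in each component and recursing. This is polynomial for fixed $d$. Then apply Lemmas 11 and 12. ∎

#### Incremental Updates

Stamp every item with the length of the trail at its creation. Two steering rules change the trail.

**AddLiteral($K$)** $\quad(M;O)\Rightarrow(MK;O)$, provided $MK$ is an $r$-bounded trail.

**RemoveLiteral** $\quad(MK;O)\Rightarrow(M;O')$, where $O'$ omits the items stamped $|MK|$.

As in [4], call a run *reasonable* if the internal rule is preferred over the steering rules. Consider a reasonable run from the empty trail. AddLiteral only enlarges input values, so all existing items remain derivable. A new Advance step must involve a new item, or an item watching an input whose value has grown. RemoveLiteral restores the saturated state from before the matching AddLiteral and requires no unification. So the bounds of Lemma 11 hold throughout the run, and Lemma 12 holds in each of its saturated states.

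## 4 Dependence on the Trail Length

We first show that the degree in Lemma 11 cannot be made elementary. We then turn to a fixed clause.

### 4.1 The Tower Is Necessary

**Theorem 14.**

1. *For each $\ell\ge1$ there is a function-free 2-bounded clause of treedepth $O(1+\log^*\ell)$ with the following property. For each $n$, there is a 2-bounded trail of length $n+2$ for which the clause is not a conflict and propagates exactly $n^{2^\ell}$ literals, all ground.*
2. *There is a fixed 2-bounded trail for which conflict detection is NP-hard on function-free 2-bounded clauses $C$ of treedepth $O(\log^*|C|)$.*

*Proof.* Both trails start with

$$S_0(f(u,w),u),\qquad S_1(f(u,w),w).$$

For $\alpha\in\{0,1\}^\ell$ we construct a set of atoms $\operatorname{Sub}_\alpha(x,y)$, with fresh auxiliary variables at each use. The auxiliary variables can be chosen to make all its atoms true exactly if $y$ is reached from $x$ by descending through $f$-symbols along $\alpha$.

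For $\ell\le2$, use a chain of $\ell$ atoms $S_{\alpha_i}$. For $\ell\ge3$, let $\ell'=\lceil\log_2(\ell+1)\rceil<\ell$, and write $[i]$ for the $\ell'$-bit representation of $i$. With auxiliary variables $z,p_i,q_i$, take the union of

$$\operatorname{Sub}_{[0]}(z,x),\qquad\operatorname{Sub}_{[\ell]}(z,y),$$

and, for $1\le i\le\ell$,

$$\operatorname{Sub}_{[i-1]}(z,p_i),\qquad\operatorname{Sub}_{[i]}(z,q_i),\qquad\{S_{\alpha_i}(p_i,q_i)\}.$$

If all these atoms are true, then by induction $z$ has subterms $z_0,\dots,z_\ell$ at positions $[0],\dots,[\ell]$. We have $z_0=x$ and $z_\ell=y$, and each $S_{\alpha_i}(z_{i-1},z_i)$ is true. Conversely, any such sequence can be stored in the leaves of a complete $f$-tree $z$ of depth $\ell'$.

Let $D(\ell)$ be the largest treedepth of such a set after deleting $x$ and $y$. Deleting $z$, and then $p_i$ and $q_i$ in their component, shows $D(\ell)\le3+D(\ell')$. So $D(\ell)=O(1+\log^*\ell)$. The number of atoms satisfies $Z(\ell)\le(2\ell+2)Z(\ell')+\ell$ and is polynomial in $\ell$. Write $\neg\operatorname{Sub}_\alpha$ for the disjunction of the negated atoms.

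For part 1, add $U(a_1),\dots,U(a_n)$ to the trail and take

$$Q(x)\lor\bigvee_{\alpha\in\{0,1\}^\ell}\big(\neg\operatorname{Sub}_\alpha(x,y_\alpha)\lor\neg U(y_\alpha)\big).$$

Its treedepth is at most $2+D(\ell)$. No instance of $Q(x)$ is false. The clause therefore propagates exactly the literals $Q(t)$ in which $t$ is a complete $f$-tree of depth $\ell$ with leaves among $a_1,\dots,a_n$.

For part 2, add instead the six atoms $E(a_i,a_j)$ with distinct $i,j\in\{1,2,3\}$. Given a graph, name its vertices by binary words of a common logarithmic length $\ell$. Take the disjunction, over all edges $e=\alpha\beta$, of

$$\neg\operatorname{Sub}_\alpha(x,y_e)\lor\neg\operatorname{Sub}_\beta(x,y'_e)\lor\neg E(y_e,y'_e).$$

This clause has polynomial size and treedepth at most $3+D(\ell)$. It is a conflict exactly if the graph is 3-colorable, which is NP-complete to decide [11]. ∎

By part 1, the output alone forces a degree that is a tower of height $\Omega(d)$ at treedepth $d$.

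### 4.2 Fixed Clauses

Let $C=L_1\lor\dots\lor L_k$. A tuple $(K_1,\dots,K_k)$ of literals *clashes* with $C$ if, after renaming apart, the equations $L_i=\operatorname{comp}(K_i)$ have a simultaneous unifier. This is the unification condition of hyperresolution. The clause is a conflict exactly if some tuple of trail literals clashes with it.

**Theorem 15 (Reduction to Ground Literals).** *Fix $C$ and $r$. There are a finite set $N_C$ of function-free clauses and a polynomial-time map from $r$-bounded literals $K$ to sets $K^\flat$ of ground atoms with the following property. A tuple $(K_1,\dots,K_k)$ clashes with $C$ if and only if a clause in $N_C$ has an instance $\neg A_1\lor\dots\lor\neg A_k$ with $A_i\in K_i^\flat$ for all $i$, where literals are taken in their written order.*

*Proof.* Let $Z$ consist of $\operatorname{vars}(C)$ and $k$ further disjoint sets of $r$ variables. Let $E_i(K)$ be the equation $L_i=\operatorname{comp}(K)$, with $K$ renamed into the $i$-th set. A *local equation* has the form $z=s$, where $z\in Z$ and $s$ is a member of $Z$ or a subterm of $E_i(K)$. A *refinement* is an mgu of $E_i(K)$ together with at most $|Z|$ local equations. There are polynomially many refinements.

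For a substitution $\theta$, write $z\sim z'$ if $z\theta=z'\theta$. Represent each class by its first member in a fixed enumeration of $Z$. Let $S$ be the set of $z\in Z$ for which $z\theta$ is not a variable. For $z\in S$, the *piece* $p_z$ is obtained from $z\theta$ by replacing each maximal proper subterm of the form $z'\theta$, with $z'\in Z$, by the representative of $z'$.

If $\theta$ is a refinement, Lemma 1 gives $z\theta=s\theta$ for a non-variable subterm $s$ of $E_i(K)$. Replacement occurs at or above each variable of $s$, so $p_z$ is no longer than $s$.

Let $K^\flat$ contain the atom

$$R_{i,\sim,<,S}(\ulcorner p_z\urcorner:z\in S)$$

for each $i$, each refinement of $E_i(K)$, and each linear order $<$ on $Z$ such that every $p_z$ contains only variables below $z$. Here $\ulcorner p\urcorner$ is a constant naming $p$. For all choices of $\sim$, $<$ and $S_1,\dots,S_k$, let $N_C$ contain

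$$\bigvee_{i=1}^k\neg R_{i,\sim,<,S_i}(z:z\in S_i).$$

*Suppose the stated instance exists.* Then there are refinements $\theta_i$ of $E_i(K_i)$ with a common $\sim$ and a common order $<$, whose pieces agree wherever two are defined. Define $\varphi$ on representatives by induction along $<$. Put $z\varphi=p_z\varphi$ if some $\theta_i$ supplies a piece for $z$, and $z\varphi=z$ otherwise. Extend $\varphi$ so that it is constant on classes.

We show $z\varphi=z\theta_i\varphi$ by induction on the length of $z\theta_i$. If $z\theta_i$ is a variable $y$, then $y\theta_i=y$, so $z\sim y$ and $z\varphi=y\varphi$. Otherwise

$$z\varphi=p_z\varphi=p_z\theta_i\varphi=z\theta_i\varphi.$$

Thus $\varphi$ unifies every $E_i(K_i)$.

*Conversely, let $\theta$ unify every $E_i(K_i)$.* Start with the mgu $\theta_i$ of $E_i(K_i)$. As long as a local equation holds under $\theta$ but not under $\theta_i$, add it and recompute $\theta_i$. Each addition eliminates a variable of $Z\theta_i$, so the process ends in a refinement. Throughout, $\theta=\theta_i\theta$. At the end, $\theta_i$ and $\theta$ satisfy the same local equations. In particular, they have the same $\sim$.

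By Lemma 1, every subterm $g$ of a term $z\theta_i$ equals $s\theta_i$ for some $s$ allowed in a local equation. Hence $g=z'\theta_i$ if and only if $g\theta=z'\theta$. When we descend in parallel through $z\theta_i$ and $z\theta$, replacement therefore occurs at the same positions and with the same representatives. It occurs at the latest at the variables of $z\theta_i$. So every piece of $\theta_i$ equals the corresponding piece of $\theta$. Ordering $Z$ by the length of $z\theta$ gives a common order $<$, and thus the required instance. ∎

The set $K^\flat$ depends only on $K$. Appending or removing a trail literal thus corresponds to appending or removing a block of ground atoms, omitting atoms already present. The scheme of [4], run on $N_C$, then detects the conflicts of $C$.

For the final result we use the following theorem of Ngo, Porat, Ré and Rudra [13]. Give the relations $R_i$ of a fixed natural join weights $w_i\ge0$ such that each variable has total weight at least one. Then the join can be listed in time $O(\sum_i|R_i|+\prod_i|R_i|^{w_i})$, up to logarithmic factors.

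**Corollary 16.** *Fix $r$.*

1. *Fix a clause with $k\ge2$ literals. Given $n$ distinct $r$-bounded literals of bit length at most $m$, all clashing tuples can be listed in time $m^{O(1)}(n^{k/2}+\mathrm{out})$, where $\mathrm{out}$ is their number.*
2. *There is an index for terms with at most $r$ variables that inserts or deletes a term of length $m$ in time $m^{O(1)}$. Given such a term as a query, it returns pointers to all stored terms unifiable with it after renaming apart, in time $m^{O(1)}(1+\mathrm{out})$.*

*The exponents of $m$ depend on $r$ and, in part 1, on the clause.*

*Proof.* Read each clause of $N_C$ as a join of $k$ relations of size $nm^{O(1)}$. Project away the variables that occur in only one literal. With each projected tuple, keep the list of literals $K$ that produced it. Every remaining variable occurs in at least two relations, so all weights can be $1/2$.

For each join result, output the product of its $k$ lists. A clashing tuple arises from at most $m^{O(1)}$ join results, and duplicates can be discarded. Logarithmic factors are absorbed because $\log_2 n\le m+1$. This proves part 1.

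For part 2, take $C=\neg P(x)\lor\neg Q(x)$. Then $(P(s),Q(t))$ clashes exactly if $s$ and $t$ unify after renaming apart. Use as keys the projected tuples, labeled by their clause in $N_C$. Each term has polynomially many keys, and a clash occurs exactly if $P(s)$ and $Q(t)$ share one. Store the keys in a trie, with a doubly linked list of terms at each key. ∎

## 5 Conclusion

With a common bound on the variables per literal, and unless FPT = W[1], polynomial-time propagation and conflict detection over non-ground trails is characterized by bounded treedepth of the cores. The extension of watched literals to unification proposed in [4] creates only polynomially many instances, up to renaming, for arbitrarily long clauses with boundedly many variables. Unless P = NP, no implementation is polynomial on all path-shaped clauses, although conflict detection for these is easy over ground trails.

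These are worst-case results with large exponents, and we have not implemented the algorithms. Our hardness proof allows trail literals as many variables as clause literals. The classification for a smaller positive trail bound remains open, for instance for binary clause literals over one-variable trail literals. Trails with constraints or equality are not covered.

## References

1. G. Alagi, C. Weidenbach. NRCL – a model building approach to the Bernays–Schönfinkel fragment. FroCoS 2015.
2. S. Baswana, K. Choudhary, L. Roditty. Fault tolerant subgraph for single source reachability: generic and optimal. STOC 2016. (The third author is Roditty; "Roy" in Section 1 should read "Roditty".)
3. P. Baumgartner, C. Tinelli. The model evolution calculus. CADE 2003.
4. Y. Briefs, M. Bromberger, T. Gehl, L. Leutgeb, S. Schwarz, C. Weidenbach. A two-watched literal scheme for first-order logic. IJCAR 2026; arXiv:2605.21335.
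5. H. Chen, M. Müller. The fine classification of conjunctive queries and parameterized logarithmic space complexity. arXiv:1306.5424, 2013.
6. V. Dalmau, P. Kolaitis, M. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. CP 2002.
7. R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. Theoretical Computer Science 141, 1995.
8. J. Ferrante, C. Rackoff. *The Computational Complexity of Logical Theories.* Springer, 1979.
9. J. Flum, M. Grohe. *Parameterized Complexity Theory.* Springer, 2006.
10. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. Journal of the ACM 54(1), 2007.
11. M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. Theoretical Computer Science 1, 1976.
12. M. Moskewicz, C. Madigan, Y. Zhao, L. Zhang, S. Malik. Chaff: engineering an efficient SAT solver. DAC 2001.
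13. H. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. Journal of the ACM 65(3), 2018.
14. M. Paterson, M. Wegman. Linear unification. Journal of Computer and System Sciences 16(2), 1978.
15. G. Plotkin. A note on inductive generalization. Machine Intelligence 5, 1970.
16. J. Reynolds. Transformational systems and the algebraic structure of atomic formulas. Machine Intelligence 5, 1970.
17. J. A. Robinson. Automatic deduction with hyper-resolution. International Journal of Computer Mathematics 1, 1965.
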